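# A Trusted Curator Can Nearly Square the Privacy Parameter of Any Local Protocol for Binary Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Label differential privacy can be enforced locally by the users or centrally by a trusted curator. We ask how much privacy the curator can always gain on the same data. Take any ε-locally private protocol for n binary labels, with ε ≤ 1, arbitrary interaction, and output in any separable metric space. For every ζ ∈ (0,1], we construct a centrally private estimator with pure privacy parameter O(ε² log((2+nε²)/ζ)). Its expected distance to every target, on every dataset, is at most 2+ζ times that of the protocol. We further show:

1. The factor 2 is a sharp threshold. When nε² is large, any smaller factor permits only a constant-factor gain in privacy in the worst case, and no constant factor permits a privacy parameter o(ε²).
2. For squared error in a separable Hilbert space, privacy (1+1/ζ)ε² and accuracy factor 1+ζ are attainable.
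3. For classification, privacy O(ε²ζ⁻² log(2/α)) is attainable with the excess risk multiplied by 1+ζ and increased by O(α), provided that the feature distribution is known or O(n/α) unlabeled features are available.

The mechanisms are not computationally efficient.

## 1 Introduction

Differential privacy (DP; Dwork et al., 2006) is deployed under two trust models. In the central model, a curator sees the raw data and releases a randomized summary. In the local model, each user randomizes her record before anyone sees it. The local model can be far less accurate on particular problems (Kasiviswanathan et al., 2011; Duchi et al., 2018). Much less is known about the gain that trust provides on *every* problem.

The question is especially natural for label DP (Chaudhuri & Hsu, 2011; Ghazi et al., 2021), where features are public and only labels are protected. Xu et al. (2023) studied margin classifiers and deep networks trained on labels privatized by randomized response (RR; Warner, 1965). Their rates depend on the privacy level through $n\epsilon^2$, so that consistency is lost at $\epsilon\asymp n^{-1/2}$. For Hölder classes, Zhao et al. (2025) found that the central rates depend on it through $n\epsilon$. Linear queries show the same pattern. The error of RR scales as $\epsilon^{-1}$, while pure central mechanisms attain $\epsilon^{-1/2}$ in the Euclidean norm (Nikolov, 2023) and in the maximum norm (Fitzsimons, 2026; Zou, 2026). These cases suggest a general law: whatever can be done locally at level $\epsilon$ can be done centrally at level about $\epsilon^2$.

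The existing general tools do not give such a law. Subsampling (Kasiviswanathan et al., 2011) turns $\epsilon$ into $\epsilon^2$, but needs $1/\epsilon$ times as many users. Shuffling (Erlingsson et al., 2019) relies on anonymity, which is unavailable when each noisy label stays attached to a distinct public feature vector. Bun et al. (2019) proved that a local protocol protects groups of $k$ users at level about $k\epsilon^2+\epsilon\sqrt k$, except with small probability. This is the closest general evidence for the law, but it leaves each individual at level $\epsilon$. Black-box privatization methods either treat real-valued outputs (Steinke & Steinke, 2025) or pay for the dimension or the number of predictions (Nissim et al., 2007; Bassily et al., 2018; Asi et al., 2023).

In this paper we prove the law for binary labels, up to a logarithm, and identify its exact price in accuracy. Our contributions are as follows.

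- **Amplification in any separable metric space.** Every $\epsilon$-local estimator with $\epsilon\le1$ is matched within a factor $2+\zeta$ by a central estimator with privacy $O(\epsilon^2\log((2+n\epsilon^2)/\zeta))$ (Theorem 1). The comparison holds on each dataset and for all targets at once. No distributional assumption or dimension enters.
- **A sharp threshold.** With any accuracy factor below 2, trust may improve $\epsilon$ by no more than a constant factor. With any constant accuracy factor, the exponent in $\epsilon^2$ cannot be improved (Theorem 3).
- **Squared error and classification.** For these losses the accuracy factor drops to $1+\zeta$ (Theorems 2 and 4). Classification also incurs a small additive term and needs unlabeled features. The gain in privacy can instead be spent on reading fewer labels (Corollary 2).

Theorems 1 and 2 extend to non-interactive protocols on any finite alphabet, with no dependence on its size (Corollary 1). To our knowledge, no comparison of this generality between the two trust models was previously available.

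The results concern small $\epsilon$, and they are information-theoretic: the mechanisms solve optimization problems of exponential size. We therefore report no experiments. We do not know whether the logarithm in Theorem 1 is necessary.

Section 2 defines the two models. Section 3 develops the amplification theorem and its optimality. Section 4 treats classifiers, including deep networks. All proofs are in the Appendix.

### 1.1 Notation

Two label vectors are *neighbors* if they differ in one coordinate. A function $F$ on $\{-1,1\}^n$ is *$L$-Lipschitz* if $|F(y)-F(y')|\le L$ for all neighbors. For a channel $W$ and an input law $\mu$, we write $W_y$ for the output law at $y$ and $\mu W$ for the mixture. We write $\mathrm{KL}$ for the Kullback–Leibler divergence and $\Phi$ for the standard normal distribution function. Following Xu et al. (2023), let $\kappa_\epsilon=(e^\epsilon-1)/(e^\epsilon+1)$. Then $\kappa_\epsilon\le\epsilon/2$ always, and $\kappa_\epsilon\ge0.46\epsilon$ for $\epsilon\le1$.

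## 2 Preliminaries

### 2.1 Binary Classification

Let $(X,Y)$ take values in $\mathcal X\times\{-1,1\}$, with feature distribution $P_X$ and $\eta(u)=\mathbb P(Y=1\mid X=u)$. A classifier $f:\mathcal X\to\{-1,1\}$ has risk $R(f)=\mathbb P(f(X)\ne Y)$. With $f^*$ the Bayes rule, its excess risk is

$$D(f)=R(f)-R(f^*)=\int|2\eta-1|\,I(f\ne f^*)\,dP_X .$$

A dataset consists of public features $x_1,\dots,x_n$ and a private label vector $y\in\{-1,1\}^n$. Every protocol and estimator below may depend measurably on the features, which we suppress. Until Section 4, the dataset is arbitrary and fixed, and $\mathbb E_y$ averages only over the randomness of the algorithms.

### 2.2 Central and Local Label Differential Privacy

**Definition 1.** A randomized map $M$ is *$\epsilon$-label DP* if $\mathbb P(M(y)\in A)\le e^\epsilon\,\mathbb P(M(y')\in A)$ for all events $A$ and all neighbors $y,y'$.

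A central estimator is any map satisfying Definition 1. In a local protocol, each user's messages depend only on the features, public coins, earlier messages, and her own label and private coins. Users may speak many times. Collecting the factors contributed by each user gives the transcript a density of product form, and this is the only property we use.

**Definition 2.** An *$\epsilon$-local protocol* is an $\epsilon$-label DP map $y\mapsto\Pi$ with a density $p(\pi\mid y)=\prod_{i=1}^n g_i(\pi,y_i)$, $g_i\ge0$, relative to a σ-finite measure that does not depend on $y$. An *$\epsilon$-local estimator* is a possibly randomized function of $\Pi$. The protocol is *non-interactive* if, given the public coins, the users independently send one message each through $\epsilon$-private channels.

The basic example is $Z\sim\mathrm{RR}_\epsilon(y)$, whose coordinates are independent signs with $\mathbb E Z_i=\kappa_\epsilon y_i$.

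**Lemma 1.**

1. *For binary labels, every $\epsilon$-local estimator has the law of $T(Z)$. Here $T$ is a random map on $\{-1,1\}^n$ whose law does not depend on $y$, and $Z\sim\mathrm{RR}_\epsilon(y)$ is independent of $T$.*
2. *For labels in any finite set $\mathcal Y$ and $\epsilon\le1/5$, every non-interactive $\epsilon$-local estimator has the law of $T(Z)$. Here $T$ and maps $b_i:\mathcal Y\to\{-1,1\}$ are drawn jointly without reference to $y$, and given them, $Z\sim\mathrm{RR}_{5\epsilon}(b_1(y_1),\dots,b_n(y_n))$.*

Part 1 is due to Kairouz et al. (2015), and part 2 is a variant of the one-bit reduction of Bassily & Smith (2015). We include short proofs. By Lemma 1, it suffices to study functions of RR.

## 3 From Local to Central Privacy

### 3.1 Effect of a Lipschitz Tilt

Let $\Theta$ be a finite set and $\Omega=\{-1,1\}^n\times\Theta$, with elements $\omega=(y,\theta)$. Channels and mechanisms act on $\omega$ only through $y$. An *$L$-tilt* of a probability measure $\nu$ on $\Omega$ is a probability measure $\mu(y,\theta)\propto\nu(y,\theta)e^{F(y)}$, where $F$ is $L$-Lipschitz.

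**Lemma 2.** *Let $\mathcal H$ be a compact metric space, and let $c:\Omega\times\mathcal H\to\mathbb R$ be continuous in its second argument. Suppose that for every $\nu$ there are an $L$-tilt $\mu$ of $\nu$ and a point $h\in\mathcal H$ with $\mathbb E_\mu c(\omega,h)\le0$. Then some $2L$-label DP mechanism $M$, with at most $|\Omega|+1$ possible outputs, satisfies $\mathbb E_y\,c((y,\theta),M(y))\le0$ for all $(y,\theta)\in\Omega$.*

Lemma 2 turns mechanism design into a question about priors: can each prior be tilted slightly so that one answer serves it? It is an instance of convex duality, which has also been used to characterize private learnability (Alon et al., 2024). The next lemma supplies the tilt.

**Lemma 3.** *Let $\lambda>0$. Let either $W_y=\mathrm{RR}_\epsilon(y)$ and $L=\lambda\epsilon^2/2$, or $W_y=N(sy,I_n)$ and $L=2\lambda s^2$. Every $\nu$ has an $L$-tilt $\mu$ such that*

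$$\mathrm{KL}(\mu'W\,\|\,\mu W)\le\lambda^{-1}\,\mathrm{KL}(\mu'\,\|\,\mu)\quad\text{for all }\mu'. \tag{1}$$

*Consequently, for every bounded $f$,*

$$\log\mathbb E_\mu\exp\big(\lambda\,\mathbb E_{W_y}f\big)\le\lambda\log\mathbb E_{\mu W}e^{f}. \tag{2}$$

Inequality (1) is a strong data processing inequality (Ahlswede & Gács, 1976). We obtain it by minimizing a difference of entropies, in the spirit of the convex-envelope description of such inequalities by Anantharam et al. (2013). The point for privacy is that the minimizer is automatically a Lipschitz tilt. One factor of $\epsilon$ bounds the effect of $y_i$ on $Z_i$, and a second bounds the effect of $Z_i$ on the log-likelihood of the mixture.

### 3.2 A Common Randomized Response

Inequality (2) controls real-valued statistics. An arbitrary metric requires a stronger statement.

**Lemma 4.** *Let $\epsilon\in(0,1]$, $\delta\in(0,1)$ and $t=\lceil2\log_2(2+128n\epsilon^2/\delta^2)\rceil$. Every $\nu$ has an $8t\epsilon^2$-tilt $\mu$ for which there exist random variables $\omega=(y,\theta)$, $\omega'=(y',\theta')$ and $Z$ such that:*

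1. *$\omega\sim\mu$, and given $\omega$, $Z\sim\mathrm{RR}_\epsilon(y)$;*
2. *$\omega'\sim\mu$, and given $\omega'$, $Z\sim\mathrm{RR}_\epsilon(y')$;*
3. *the law of $(\omega,\omega')$ is pointwise at least $(1-\delta)\,\mu\otimes\mu$.*

Thus two nearly independent label vectors can share one noisy vector that is an exact randomized response for each of them. Any answer computed from $Z$ serves both, and the triangle inequality then gives the factor 2.

The proof repeatedly adds Gaussian noise and resamples from the posterior. This Markov chain is the proximal sampler (Lee et al., 2021; Chen et al., 2022), and (1) makes it mix in logarithmically many steps. We then sum its noise increments forward and backward in time. This adapts the forward–backward martingale decomposition of Lyons & Zheng (1988), which Naor et al. (2006) applied in metric geometry.

### 3.3 Amplification and Its Optimality

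**Theorem 1.** *Let $\epsilon,\zeta\in(0,1]$, and let $\hat\theta$ be an $\epsilon$-local estimator based on $n$ binary labels, with values in a separable metric space $(\mathcal M,d)$. There is an $\epsilon'$-label DP estimator $\check\theta$ with*

$$\epsilon'\le C\epsilon^2\log\frac{2+n\epsilon^2}{\zeta},$$

*where $C$ is an absolute constant, such that*

$$\mathbb E_y\,d(\check\theta,\theta)\le(2+\zeta)\,\mathbb E_y\,d(\hat\theta,\theta)\quad\text{for all }y\in\{-1,1\}^n\text{ and all }\theta\in\mathcal M. \tag{3}$$

The estimator $\check\theta$ does not depend on the target. We may therefore take $\theta$ to be a statistic of the dataset, or a population parameter, in which case we average (3) over the data. In particular, for every statistical model with binary labels and such a loss, the central minimax risk at $\epsilon'$ is at most $2+\zeta$ times the local minimax risk at $\epsilon$. Equivalently, every central lower bound yields a lower bound for all interactive local protocols.

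For squared error, both the logarithm and the factor 2 disappear.

**Theorem 2.** *Let $\epsilon,\zeta>0$, and let $\hat\theta$ be an $\epsilon$-local estimator based on binary labels, with values in a separable Hilbert space. There is a $(1+1/\zeta)\epsilon^2$-label DP estimator $\check\theta$ such that*

$$\mathbb E_y\|\check\theta-\theta\|^2\le(1+\zeta)\,\mathbb E_y\|\hat\theta-\theta\|^2\quad\text{for all }y\text{ and }\theta.$$

The next result shows that the factor 2 in Theorem 1 and the exponent in both theorems are optimal.

**Theorem 3.** *Let $\epsilon\in(0,1]$ and $\kappa=\kappa_\epsilon$.*

1. *There are a finite metric space, a target $\theta(y)$ and an $\epsilon$-local estimator with $\max_y\mathbb E_y\,d(\hat\theta,\theta(y))\le1+e^{-n\kappa^2/8}$, while every $(\epsilon/5)$-label DP estimator satisfies*
$$\max_y\mathbb E_y\,d(\check\theta,\theta(y))\ge2\big(1-e^{-n\kappa^2/32}\big).$$
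2. *Suppose that all labels equal $\theta\in\{-1,1\}$, and let $p\in\{1,2\}$. Some $\epsilon$-local estimator has $\mathbb E|\hat\theta-\theta|^p\le4e^{-n\kappa^2/2}$ for both values of $\theta$. If a real-valued $\epsilon'$-label DP estimator attains $A$ times this bound for both values, then*
$$\epsilon'\ge\kappa^2/2-\log(8A)/n.$$

Theorems 1 and 3 describe a phase transition. Let $\epsilon=n^{-b}$ with $0<b<1/2$, the regime of vanishing privacy parameters studied by Xu et al. (2023). If the error may grow by a fixed factor $1\le A<2$, the best privacy that a curator can guarantee for all problems is of order $n^{-b}$. If $A>2$, it is $n^{-2b+o(1)}$.

**Corollary 1.** *For non-interactive protocols with $\epsilon\le1/5$, Theorems 1 and 2 hold for labels in any finite set, with $5\epsilon$ in place of $\epsilon$.*

Treating a whole record as the label gives the same amplification for ordinary DP on a finite data universe.

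## 4 Deep Learning with Central Label Differential Privacy

The excess risk weights errors by the unknown function $|2\eta-1|$, so it is not a metric known to the curator. We handle it by matching the local classifier's prediction probabilities at most test points.

**Theorem 4.** *Let $\epsilon>0$ and $\zeta,\alpha\in(0,1]$. Let $\hat f$ be any $\epsilon$-local classifier trained on $n$ i.i.d. examples, and suppose that the curator has $m$ further independent draws from $P_X$. There is an $\epsilon'$-label DP classifier $\check f$, with $\epsilon'=16\zeta^{-2}\epsilon^2\log(2/\alpha)$, such that for every distribution of $(X,Y)$,*

$$\mathbb E\,D(\check f)\le(1+\zeta)\,\mathbb E\,D(\hat f)+\Delta,\qquad\Delta=2\alpha+3n/m .$$

*If $P_X$ is known, no further draws are needed and $\Delta=\alpha$. The same classifier satisfies the corresponding inequalities for the false negative and false positive rates, with $\Delta$ divided by $\mathbb P(Y=1)$ and $\mathbb P(Y=-1)$, respectively.*

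The curator releases one synthetic label vector. The classifier $\check f$ is a vote, with a random threshold, among the models that the unchanged training procedure produces from randomized responses of that vector. No smoothness or margin condition is needed, and the procedure may be stochastic gradient descent on any network.

For example, suppose that for each $\epsilon\le1$ a local procedure has excess risk $O\big((\log^c n/(n\epsilon^2))^r\big)$ on some family, where $c\ge0$ and $r>0$. Xu et al. (2023, Theorem 2) state a bound of this form for ReLU networks. Taking $\zeta=1$, $\alpha=n^{-r}$ and $m\ge n^{1+r}$ gives, for each $\epsilon'\le1$, a central classifier with excess risk $O\big((\log^{c+1}n/(n\epsilon'))^r\big)$. Up to logarithms, the privacy level sufficient for consistency moves from $n^{-1/2}$ to $n^{-1}$. A mechanism designed for a particular family can converge faster (Zhao et al., 2025).

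**Corollary 2.** *Let $\epsilon^2\le q\le1$. The curator may use all features but read only the labels in a public random set containing each user independently with probability $q$. Theorems 2 and 4 then hold with $2\epsilon^2/q$ in place of $\epsilon^2$, and with $2(1+\zeta)$ in place of $1+\zeta$ in Theorem 4.*

For instance, let $\epsilon\le1/4$, $q=4\epsilon$ and $\zeta=1$. At the same privacy level $\epsilon$, a curator needs only $4\epsilon n$ labels on average to match any local estimator within a factor 2 in mean squared error.

## References

R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 1976.

D. Aldous and P. Diaconis. Strong uniform times and finite random walks. *Advances in Applied Mathematics*, 1987.

N. Alon, S. Moran, H. Schefler, and A. Yehudayoff. A unified characterization of private learnability via graph theory. *COLT*, 2024.

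V. Anantharam, A. Gohari, S. Kamath, and C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133, 2013.

H. Asi, J. Ullman, and L. Zakynthinou. From robustness to privacy and back. *ICML*, 2023.

R. Bassily and A. Smith. Local, private, efficient protocols for succinct histograms. *STOC*, 2015.

R. Bassily, O. Thakkar, and A. Thakurta. Model-agnostic private learning via stability. arXiv:1803.05101, 2018.

M. Bun, J. Nelson, and U. Stemmer. Heavy hitters and the structure of local privacy. *ACM Transactions on Algorithms*, 2019.

K. Chaudhuri and D. Hsu. Sample complexity bounds for differentially private learning. *COLT*, 2011.

Y. Chen, S. Chewi, A. Salim, and A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.

J. Duchi, M. Jordan, and M. Wainwright. Minimax optimal procedures for locally private estimation. *Journal of the American Statistical Association*, 2018.

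C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, and A. Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. *SODA*, 2019.

J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi, and C. Zhang. Deep learning with label differential privacy. *NeurIPS*, 2021.

P. Kairouz, S. Oh, and P. Viswanath. Secure multi-party differential privacy. *NeurIPS*, 2015.

S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 2011.

Y. T. Lee, R. Shen, and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.

T. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158, 1988.

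E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: Invariance and optimality. *Annals of Mathematics*, 2010.

A. Naor, Y. Peres, O. Schramm, and S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Mathematical Journal*, 2006.

A. Nikolov. Private query release via the Johnson–Lindenstrauss transform. *SODA*, 2023.

K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. *STOC*, 2007.

G. F. Steinke and T. Steinke. Privately estimating black-box statistics. arXiv:2510.00322, 2025.

S. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association*, 1965.

S. Xu, C. Wang, W. W. Sun, and G. Cheng. Binary classification under local label differential privacy using randomized response mechanisms. *Transactions on Machine Learning Research*, 2023.

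P. Zhao, C. Ma, L. Shen, S. Wang, and R. Fan. On theoretical limits of learning with label differential privacy. arXiv:2502.14309, 2025.

Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.

## A Appendix

**Proof of Lemma 1.** *Part 1.* Write $\kappa=\kappa_\epsilon$. For almost every $\pi$, privacy gives $p(\pi\mid y)\le e^\epsilon p(\pi\mid y')$ for all neighbors. Discard the transcripts whose density vanishes for every $y$. For the others, the numbers $g_i^\pm=g_i(\pi,\pm1)$ are positive and satisfy $|g_i^+-g_i^-|\le\kappa(g_i^++g_i^-)$. Hence

$$K(\pi\mid z)=\prod_{i=1}^n\Big(\frac{g_i^++g_i^-}{2}+\frac{z_i}{\kappa}\cdot\frac{g_i^+-g_i^-}{2}\Big)\ge0,$$

and independence gives $\mathbb E_yK(\pi\mid Z)=p(\pi\mid y)$.

Integrating over $\pi$ shows that the total mass of $K(\cdot\mid Z)$ has mean 1 under every $y$. The transition matrix of RR is invertible, so this mass equals 1 for every $z$. For each $z$, draw a transcript from $K(\cdot\mid z)$ and let $T(z)$ be the resulting estimate.

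*Part 2.* Condition on the public coins. Let $Q_i(\cdot\mid v)$ be the channel of user $i$, fix $v_0\in\mathcal Y$, and let $h_i(\cdot,v)\in[e^{-\epsilon},e^\epsilon]$ be its density relative to $Q_i(\cdot\mid v_0)$. Independently draw $A_i,A_i'\sim Q_i(\cdot\mid v_0)$ and $U_i$ uniform on $[-1,1]$. Set

$$b_i(v)=\operatorname{sign}\big(h_i(A_i,v)-h_i(A_i',v)-\kappa_{5\epsilon}U_i\big).$$

For $\epsilon\le1/5$ we have $2\sinh\epsilon\le\kappa_{5\epsilon}$, since this holds at both endpoints, the left side is convex and the right side is concave. Therefore

$$\mathbb E[Z_i\mid A_i,A_i']=h_i(A_i,y_i)-h_i(A_i',y_i).$$

Let the message be $A_i$ if $Z_i=1$ and $A_i'$ otherwise. Since $\mathbb E\,h_i(A_i,y_i)=1$, each case contributes density $h_i(\cdot,y_i)/2$. The messages are thus independent with laws $Q_i(\cdot\mid y_i)$. Let $T$ apply the estimator to them. □

**Proof of Lemma 2.** Let $V\subset\mathbb R^\Omega$ consist of the vectors $\big(e^{F(y)}c((y,\theta),h)\big)_{(y,\theta)}$, where $h\in\mathcal H$ and $F$ is $L$-Lipschitz with $F(1,\dots,1)=0$. Both $V$ and its convex hull are compact.

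If the hull missed the nonpositive orthant, strict separation would give a probability vector $\nu$ with $\langle\nu,v\rangle>0$ for all $v\in V$. This contradicts the hypothesis. By Carathéodory's theorem, there are therefore at most $|\Omega|+1$ triples $(a_j,F_j,h_j)$ with $a_j>0$ and

$$\sum_ja_je^{F_j(y)}c((y,\theta),h_j)\le0\quad\text{for all }(y,\theta).$$

On input $y$, choose $j$ with probability proportional to $a_je^{F_j(y)}$ and output $h_j$. The display gives the accuracy claim. Between neighbors, each weight and the normalizing sum change by a factor at most $e^L$, which gives $2L$-label DP. □

**Proof of Lemma 3.** For RR, set $s=\epsilon/2$ and let $W_0$ be uniform on the cube. For the Gaussian channel, let $W_0=N(0,I_n)$. In both cases $dW_y/dW_0=c_0e^{s\langle y,z\rangle}$, with $c_0$ independent of $y$.

Let $\mu$ minimize the continuous function

$$J(\mu')=\mathrm{KL}(\mu'\|\nu)-\lambda\,\mathrm{KL}(\mu'W\|W_0)$$

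over probability measures on the support of $\nu$. Define

$$F(y)=\lambda\,\mathbb E_{W_y}\log\frac{d\mu W}{dW_0},\qquad\Lambda=\mathbb E_\nu e^F,\qquad\nu^F=\nu e^F/\Lambda .$$

For every $\mu'$ we have $\lambda\,\mathrm{KL}(\mu'W\|W_0)=\lambda\,\mathrm{KL}(\mu'W\|\mu W)+\mathbb E_{\mu'}F$. Thus

$$J(\mu')=\mathrm{KL}(\mu'\|\nu^F)-\log\Lambda-\lambda\,\mathrm{KL}(\mu'W\|\mu W). \tag{4}$$

In particular, $J(\nu^F)\le-\log\Lambda$ and $J(\mu)=\mathrm{KL}(\mu\|\nu^F)-\log\Lambda$. Minimality forces $\mu=\nu^F$ and $J(\mu)=-\log\Lambda$. Now (4) and $J(\mu')\ge J(\mu)$ give (1). If $\mu'$ charges a point outside the support of $\nu$, then (1) is trivial.

To bound the Lipschitz constant, note that

$$\log\frac{d\mu W}{dW_0}(z)=\log c_0+\log\mathbb E_\mu e^{s\langle y,z\rangle}$$

has all partial derivatives in $[-s,s]$. If $y$ and $y'$ differ only in coordinate $i$, their outputs can be coupled to agree elsewhere, with $\mathbb E|Z_i-Z_i'|=2\kappa_\epsilon$ for RR and $2s$ for the Gaussian channel. Hence $|F(y)-F(y')|$ is at most $\lambda\epsilon\kappa_\epsilon\le\lambda\epsilon^2/2$ in the first case and $2\lambda s^2$ in the second.

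Finally, the Gibbs variational formula and (1) give

$$\begin{aligned}\log\mathbb E_\mu e^{\lambda\mathbb E_{W_y}f}&=\max_{\mu'}\{\lambda\mathbb E_{\mu'W}f-\mathrm{KL}(\mu'\|\mu)\}\\&\le\lambda\max_{\mu'}\{\mathbb E_{\mu'W}f-\mathrm{KL}(\mu'W\|\mu W)\}\le\lambda\log\mathbb E_{\mu W}e^f.\qquad\square\end{aligned}$$

**Proof of Lemma 4.** Define $a$ by $\Phi(a)=(1+\kappa_\epsilon)/2$. For $G\sim N(0,I_n)$, the coordinatewise sign of $ay+G$ has law $\mathrm{RR}_\epsilon(y)$. By concavity,

$$\Phi(\epsilon)-1/2\ge\epsilon\,(\Phi(1)-1/2)\ge\epsilon/3\ge\kappa_\epsilon/2,$$

so $a\le\epsilon$. Put $k=2t$ and $s=a\sqrt k$. Apply Lemma 3 to $W_y=N(sy,I_n)$ with $\lambda=2$. The resulting tilt $\mu$ has Lipschitz constant at most $4s^2\le8t\epsilon^2$. We work on the support of $\mu$.

*The chain.* Draw $\omega_0\sim\mu$, and write $y^{(j)}$ for the label vector of $\omega_j$. For $j=1,\dots,k$, draw $O_j\sim W_{y^{(j-1)}}$ and then draw $\omega_j$ from the posterior of $\mu$ given $O_j$. Let $w_y$ and $\bar w$ be the densities of $W_y$ and $\mu W$. The path has joint density

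$$\prod_{j=0}^k\mu(\omega_j)\;\prod_{j=1}^k\frac{w_{y^{(j-1)}}(O_j)\,w_{y^{(j)}}(O_j)}{\bar w(O_j)},$$

which is invariant under time reversal. Set $\omega=\omega_0$ and $\omega'=\omega_k$.

*The common output.* Let $G_j=O_j-sy^{(j-1)}$ and $G_j'=O_j-sy^{(j)}$. Each $G_j$ is standard normal and independent of everything drawn before $O_j$. Hence $G_1,\dots,G_k$ are i.i.d. standard normal and independent of $\omega_0$. By time reversal, $G_1',\dots,G_k'$ are i.i.d. standard normal and independent of $\omega_k$.

Since $G_j-G_j'=s(y^{(j)}-y^{(j-1)})$, summing over $j$ and dividing by $\sqrt k$ gives

$$ay^{(0)}+\frac1{\sqrt k}\sum_{j=1}^kG_j=ay^{(k)}+\frac1{\sqrt k}\sum_{j=1}^kG_j' .$$

Let $Z$ be the coordinatewise sign of this vector. The left side proves claim 1, and the right side proves claim 2.

*Near independence.* Let $P$ be the transition kernel of $(\omega_j)$. The posterior kernel maps $\mu W$ to $\mu$. By data processing and convexity, for every starting point $u=(y,\theta)$,

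$$\mathrm{KL}(P(u,\cdot)\|\mu)\le\mathrm{KL}(W_y\|\mu W)\le\max_{y'}\mathrm{KL}(W_y\|W_{y'})\le2ns^2 .$$

By (1) and data processing, each further step at least halves the divergence. Let $\tau$ be the largest total variation distance between $P^t(u,\cdot)$ and $\mu$. Pinsker's inequality and $t\le2^{1+t/2}$ give

$$\tau^2\le ns^22^{1-t}\le8n\epsilon^22^{-t/2}\le\delta^2/16 .$$

We finish with the argument of Aldous & Diaconis (1987). By reversibility and the Cauchy–Schwarz inequality, for all $u,u'$,

$$\frac{P^{2t}(u,u')}{\mu(u')}=\sum_v\frac{P^t(u,v)P^t(u',v)}{\mu(v)}\ge\Big(\sum_v\min\{P^t(u,v),P^t(u',v)\}\Big)^2\ge(1-2\tau)^2\ge1-\delta .$$

This proves claim 3. □

**Proof of Theorem 1.** Inequality (3) is preserved by averaging. By Lemma 1, the curator may therefore draw $T$ first, and we may assume that $\hat\theta=T(Z)$ with $T$ fixed. Define

$$\ell_\theta(z)=d(T(z),\theta),\qquad r(y,\theta)=\mathbb E_y\ell_\theta(Z),\qquad\rho(\theta,\theta')=\min_z\{\ell_\theta(z)+\ell_{\theta'}(z)\}.$$

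The triangle inequality gives $d\le\rho$.

*Finitely many targets.* Let $\Theta\subset\mathcal M$ be finite and nonempty, and let $\delta=\zeta/5$. For any $\nu$, take the tilt and coupling of Lemma 4. Then

$$(1-\delta)\,\mathbb E_{\mu\otimes\mu}\rho(\theta,\theta')\le\mathbb E[\ell_\theta(Z)+\ell_{\theta'}(Z)]=2\,\mathbb E_\mu r(y,\theta).$$

Since $2/(1-\delta)\le2+\zeta/2$, some $h\in\Theta$ satisfies $\mathbb E_\mu[\rho(\theta,h)-(2+\zeta/2)r(y,\theta)]\le0$. Lemma 2 gives a $16t\epsilon^2$-label DP estimator $\check\theta$ with values in $\Theta$ and

$$\mathbb E_y\rho(\theta,\check\theta)\le(2+\zeta/2)\,r(y,\theta)\quad\text{for all }y\text{ and all }\theta\in\Theta. \tag{5}$$

The privacy parameter has the claimed order and does not depend on $\Theta$.

*All targets.* Let $b$ be the diameter of the range of $T$. If $b=0$, output the unique value of $T$. Otherwise, $\max_z\ell_\theta(z)\ge b/2$ for every $\theta$, so

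$$r(y,\theta)\ge r_0:=\frac b2\Big(\frac{1-\kappa_\epsilon}{2}\Big)^n>0 .$$

Put $B=b(1+1/\zeta)$ and $\mathcal M_B=\{\theta:\max_z\ell_\theta(z)\le B\}$, which contains the range of $T$. The vectors $\ell_\theta$, $\theta\in\mathcal M_B$, form a bounded subset of a finite-dimensional space. Choose a finite $\Theta\subset\mathcal M_B$ whose vectors form a $\xi$-net of this set in the maximum norm, where $\xi=\zeta r_0/8$. Use the estimator in (5).

For $\theta\in\mathcal M_B$, comparison with a nearest net point gives

$$\mathbb E_y\rho(\theta,\check\theta)\le(2+\zeta/2)(r(y,\theta)+\xi)+\xi\le(2+\zeta)\,r(y,\theta).$$

For $\theta\notin\mathcal M_B$, we have $\min_z\ell_\theta(z)>B-b=B/(1+\zeta)$. Since $\check\theta\in\mathcal M_B$,

$$\rho(\theta,\check\theta)\le\min_z\ell_\theta(z)+B\le(2+\zeta)\,r(y,\theta).$$

This proves (3) for fixed $T$.

*Measurability.* Run the construction with $\zeta/2$. Because $r\ge r_0$, inequality (3) survives moving the outputs slightly into a fixed countable dense set, and replacing the output probabilities by nearby rational ones with the same privacy. Such rational probabilities exist because mixing with the uniform law makes all privacy constraints strict. There are countably many mechanisms of this kind, and (3) need only be checked on the dense set. Choosing the first valid one is measurable in $T$. □

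**Proof of Theorem 2.** Condition on $T$ as before. Let $\bar T(y)=\mathbb E_yT(Z)$, $v(y)=\mathbb E_y\|T(Z)-\bar T(y)\|^2$ and $\lambda=1+1/\zeta$. For a prior $\nu$ on the cube, let $\mu$ be the tilt of Lemma 3 for RR.

Apply (2) to $uf$ and compare the terms of order $u^2$ as $u\to0$. This gives

$$\lambda\operatorname{Var}_\mu(\mathbb E_{W_y}f)\le\operatorname{Var}_{\mu W}(f)=\operatorname{Var}_\mu(\mathbb E_{W_y}f)+\mathbb E_\mu\operatorname{Var}_{W_y}(f).$$

Summing over the coordinates of $T$ in an orthonormal basis yields $\mathbb E_\mu\|\bar T(y)-h\|^2\le\zeta\,\mathbb E_\mu v(y)$, where $h=\mathbb E_\mu\bar T$.

Apply Lemma 2 with $\mathcal H$ the convex hull of the range of $T$. It gives a $\lambda\epsilon^2$-label DP estimator with $\mathbb E_y\|\check\theta-\bar T(y)\|^2\le\zeta v(y)$ for every $y$. By the Minkowski and Cauchy–Schwarz inequalities,

$$\mathbb E_y\|\check\theta-\theta\|^2\le\big(\|\bar T(y)-\theta\|+\sqrt{\zeta v(y)}\big)^2\le(1+\zeta)\big(\|\bar T(y)-\theta\|^2+v(y)\big).$$

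The last bracket equals $\mathbb E_y\|T(Z)-\theta\|^2$.

For measurability, describe each output by its convex coefficients. The candidate mechanisms then form a fixed compact set, and the constraints are closed jointly in the mechanism and $T$. The Kuratowski–Ryll-Nardzewski theorem gives a measurable choice. □

**Proof of Theorem 3.** *Part 1.* Let $\mathcal M=\{0,1\}\times\{-1,1\}^n$. Put $(0,y)$ and $(1,z)$ at distance 1 when $\langle y,z\rangle\ge n\kappa/2$, and put all other distinct pairs at distance 2. This is a metric. Let $\theta(y)=(0,y)$ and $\hat\theta=(1,Z)$. Hoeffding's inequality gives the bound for $\hat\theta$.

Now let $\check\theta$ be $(\epsilon/5)$-label DP and draw $y$ uniformly. Given $\check\theta=(j,z)$, the posterior probabilities of neighbors have ratio at most $e^{\epsilon/5}$. Summing over the later coordinates gives

$$\big|\mathbb E[y_i\mid y_1,\dots,y_{i-1},\check\theta]\big|\le\kappa_{\epsilon/5}\le\kappa/4 .$$

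The Azuma–Hoeffding inequality, for increments in intervals of length 2, gives

$$\mathbb P(\langle y,z\rangle\ge n\kappa/2)\le e^{-n\kappa^2/32}.$$

Outside this event, $d(\check\theta,\theta(y))=2$ for either value of $j$. The maximum over $y$ is at least the average.

*Part 2.* The majority of $Z$ errs with probability at most $e^{-n\kappa^2/2}$, which gives the local bound. Let $e_+=\mathbb P_{\theta=1}(\check\theta\le0)$ and $e_-=\mathbb P_{\theta=-1}(\check\theta>0)$. Applying Definition 1 $n$ times gives $e_+\ge e^{-n\epsilon'}(1-e_-)$, so $e_++e_-\ge e^{-n\epsilon'}$. On either event the loss is at least 1. Hence $e^{-n\epsilon'}\le8Ae^{-n\kappa^2/2}$. □

**Proof of Corollary 1.** The curator draws $T,b_1,\dots,b_n$ as in part 2 of Lemma 1, and applies the relevant theorem to the bits $b_i(y_i)$. Changing one label changes at most one bit, so privacy is preserved. The accuracy inequalities are preserved by averaging over the draw. □

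**Proof of Theorem 4.** Fix the training features. Using Lemma 1, let $g(z,u)$ be the probability that $\hat f(u)=1$ given $Z=z$, and let $p_y(u)=\mathbb E_yg(Z,u)$. Put

$$\tau=\zeta/4,\qquad\lambda=\tau^{-2}\log(2/\alpha),\qquad B(y,y')=\{u:|p_y(u)-p_{y'}(u)|>\tau\}.$$

Let $Q=P_X$ if it is known. Otherwise, let $Q$ be the empirical distribution of the $m$ unlabeled features.

*Synthetic labels.* For any prior on the cube, take the tilt $\mu$ of Lemma 3 for RR. By (2) and Hoeffding's lemma, for every $u$ and every real $b$,

$$\mathbb E_\mu\exp\{\lambda b\,(p_y(u)-\mathbb E_\mu p_y(u))\}\le e^{\lambda b^2/8}.$$

For independent $y,y'\sim\mu$, Markov's inequality with $b=\pm2\tau$ gives $\mathbb P(u\in B(y,y'))\le2e^{-\lambda\tau^2}=\alpha$. Integrating against $Q$ shows that some $y'$ has $\mathbb E_\mu Q(B(y,y'))\le\alpha$.

By Lemma 2, a $\lambda\epsilon^2$-label DP mechanism $M$ with values in the cube satisfies $\mathbb E_yQ(B(y,M(y)))\le\alpha$ for all $y$. These are linear constraints on a stochastic matrix, and the solution of least Euclidean norm is a measurable choice.

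*From $Q$ to $P_X$.* There are at most $4^n$ sets $B(y,y')$, and they do not depend on the unlabeled sample. For each of them, $\mathbb E\,e^{-mQ(B)}\le e^{-mP_X(B)/2}$, because $1-e^{-1}\ge1/2$. Jensen's inequality then gives

$$\mathbb E\max_B\{P_X(B)/2-Q(B)\}\le\frac{n\log4}{m}.$$

Hence $\mathbb E\,P_X(B(y,M(y)))\le\Delta$. The same bound is immediate when $Q=P_X$.

*The classifier.* Draw $U$ uniformly from $[\tau,1-\tau]$, and set $\check f(u)=1$ if and only if $p_{M(y)}(u)>U$. This is post-processing of $M$. For $u\notin B(y,M(y))$, the probabilities over $U$ satisfy

$$\mathbb P_U(\check f(u)=1)\le\frac{p_y(u)}{1-2\tau},\qquad\mathbb P_U(\check f(u)=-1)\le\frac{1-p_y(u)}{1-2\tau}.$$

Since $(1-2\tau)^{-1}\le1+\zeta$, every measurable cost $c:\mathcal X\times\{-1,1\}\to[0,1]$ obeys

$$\mathbb E\int c(u,\check f(u))\,dP_X\le(1+\zeta)\,\mathbb E\int c(u,\hat f(u))\,dP_X+\Delta .$$

The three claims follow by taking $c(u,j)$ equal to $|2\eta(u)-1|\,I(j\ne f^*(u))$, to $\eta(u)I(j=-1)$, and to $(1-\eta(u))I(j=1)$. □

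**Proof of Corollary 2.** Define $\epsilon_1$ by $\kappa_{\epsilon_1}=\kappa_\epsilon/\sqrt q\le1/2$. Then $\epsilon_1\le2.2\,\kappa_{\epsilon_1}$, so $\epsilon_1^2\le2\epsilon^2/q$. Let $S$ be the random set, let $Z'\sim\mathrm{RR}_{\epsilon_1}(y)$, and put

$$V_i=I(i\in S)\,Z_i'/\sqrt q .$$

The $V_i$ are independent, with mean $\kappa_\epsilon y_i$ and second moment 1. These are the first two moments of $Z\sim\mathrm{RR}_\epsilon(y)$. A polynomial of degree at most two in each coordinate therefore has the same mean at $V$ as at $Z$, as in the moment matching of Mossel et al. (2010).

For Theorem 2, extend $T$ multilinearly to $\mathbb R^n$. Then $\mathbb E_y\|T(V)-\theta\|^2=\mathbb E_y\|T(Z)-\theta\|^2$. Given $S$, the estimator $T(V)$ is $\epsilon_1$-local and uses only the labels in $S$. Apply Theorem 2 to it and average over $S$.

For Theorem 4, extend $g(\cdot,u)$ multilinearly and put $H=g(V,u)$. Moment matching gives $\mathbb E_yH^2\le p_y(u)$ and $\mathbb E_y(1-H)^2\le1-p_y(u)$. Predict 1 at $u$ with probability

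$$\frac{H^2}{H^2+(1-H)^2}.$$

The denominator is at least $1/2$, so each prediction is at most twice as likely as under $\hat f$. Given $S$, this classifier is $\epsilon_1$-local and uses only the labels in $S$. Apply the construction of Theorem 4 to it and average over $S$. □
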